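# Exact Minimax Rates for the Conditional Strength of a Bundle of Filaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in[0,1]\times[0,1]^q$, let $G(x|y)$ be the conditional distribution of $X$, and let $\theta(y)=\sup_x x[1-G(x|y)]$ be the conditional bundle strength. Suppose that the density of $Y$ is bounded above and below, and that $x[1-G(x|y)]$ has a well separated maximum near which its second derivative lies between two negative constants. If the conditional density is $\alpha$-Hölder in $y$, $0<\alpha\le1$, and $\theta$ is $\beta$-Hölder, $\beta\ge\alpha$, we show that the minimax root mean square error for $\theta(y_0)$ has the exact order
$$n^{-\beta/(2\beta+q)}+\frac1{(\log n)^2}\Big(\frac{\log n}n\Big)^{2\alpha/(3\alpha+q)}.$$
The second term is unavoidable even when $Y$ is uniform and $\theta$ is constant. In particular, for $q=1$ and $\beta=2$, the rate $n^{-2/5}$ of Zhou and Sen is uniformly attainable if and only if $\alpha\ge1/2$. For every $\alpha<1$, their nearest neighbor estimator misses this rate with any deterministic number $k_n\to\infty$ of neighbors.

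*Mathematics Subject Classification.* Primary 62G05, 62C20; secondary 62G20, 62N05.

*Key words and phrases.* bundle strength; critical load; minimax lower bound; information percolation; polynomial approximation; nearest neighbors.

## 1. Introduction

A bundle of parallel filaments sharing a load equally is one of the oldest models of reliability theory. If the filament strengths have distribution $G$, a large bundle can carry a load of about $\sup_x x[1-G(x)]$ per filament. Daniels (1945) proved that the fluctuation about this value is asymptotically normal, and Sen, Bhattacharyya and Suh (1973) extended the theorem to more general extrema of the empirical distribution.

Zhou and Sen (2011) attached a covariate $Y$ to each filament. The load curve and the bundle strength then become
$$h(x,y)=x[1-G(x|y)],\qquad \theta(y)=\sup_xh(x,y)=h(x^0(y),y),$$
where $x^0(y)$ is the critical load. Their estimator is
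$$\hat\theta_n(y)=\sup_x x[1-G_{nk_n}(x|y)],\tag{1.1}$$
with $G_{nk_n}(\cdot|y)$ the empirical distribution of the strengths at the $k_n$ covariates nearest to $y$. For a real covariate and $k_n$ of order $n^{4/5}$, they obtained the rate $n^{-2/5}$ and a Gaussian limit process over shrinking neighborhoods of a point. They assumed somewhat more than two derivatives in $y$ of the whole conditional density.

We ask how far this assumption can be weakened. Two derivatives of the target $\theta$ are the usual requirement for the rate $n^{-2/5}$. The rest of $G$ is a nuisance, and it can be much rougher than $\theta$, since the critical load may move irregularly while the height of the curve stays fixed. An error in the critical load affects the strength only to second order, so some roughness should be harmless. We determine exactly how much, for load curves with a quadratic maximum and conditional densities that are $\alpha$-Hölder in $y$ with $\alpha\le1$.

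The closest problem previously studied in this way is that of the conditional variance $\min_xE[(X-x)^2|Y=y]$ with a rough mean; see Wang et al. (2008), Robins et al. (2008) and Shen et al. (2020). For a constant variance and an $\alpha$-Hölder mean, $\alpha\le1$, Aronow and Lopatto (2026) showed that the minimax rate is $n^{-1/2}+n^{-4\alpha/(4\alpha+q)}$. For small $\alpha$ this beats the squared error $n^{-2\alpha/(2\alpha+q)}$ of the estimated minimizer by a power of $n$. The bundle strength behaves differently. The critical load can be located with squared error $(\log n/n)^{2\alpha/(3\alpha+q)}$, and we find that bias correction can improve this term by the factor $(\log n)^2$ and no more.

The function $h$ is also the revenue curve of a seller who posts the price $x$ to buyers of type $y$. For $q=1$ and Lipschitz-type conditions, Xie, Zhu and Shishkin (2025) found the minimax revenue loss $n^{-1/2}$ of a learned price. That is a result about the maximizer. As the variance problem shows, lower bounds for an optimizer do not carry over to the optimal value. We know of no earlier minimax result for $\theta$ with a rough nuisance.

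Section 2 states the lower bound and the exact rate. Section 3 treats nearest neighbor estimators: it gives an example on which (1.1) is slow, and a corrected estimator which has a Gaussian limit process even at $\alpha=1/2$. Section 4 contains the proofs.

## 2. Minimax Rates for the Conditional Bundle Strength

Let $\mathcal C=[0,1]^q$, with the maximum norm $\|\cdot\|$. Write $f$ for the density of $Y$ and $g(\cdot|y)$ for the conditional density of $X$. Fix $0<\alpha\le1$, $\beta\ge\alpha$ and $K\ge4$. We use the following conditions.

**[A1]** $K^{-1}\le f\le K$ on $\mathcal C$.

**[A2]** Each $g(\cdot|y)$ is a continuous density on $[0,1]$, bounded by $K$, and
$$|g(x|y)-g(x|y')|\le K\|y-y'\|^\alpha .$$

**[B1]** For each $y$ there is $x^0(y)\in[K^{-1},1-K^{-1}]$ such that
$$h(x,y)\le h(x^0(y),y)-K^{-1}(x-x^0(y))^2,\qquad 0\le x\le1 .$$
On $|x-x^0(y)|\le K^{-1}$ the derivative $h_{xx}$ exists, is continuous in $x$, and lies in $[-K,-K^{-1}]$.

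**[B2]** The partial derivatives of $\theta$ up to order $\lceil\beta\rceil-1$ are bounded by $K$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$.

Let $\mathcal P(\alpha)$ be the class of laws satisfying [A1], [A2] and [B1], and let $\mathcal P(\alpha,\beta)$ be the subclass satisfying [B2]. Let $\mathcal P_0(\alpha)$ consist of the laws in $\mathcal P(\alpha)$ with $f\equiv1$ and $\theta$ constant. It is contained in every $\mathcal P(\alpha,\beta)$. Put
$$\psi_n=\frac1{(\log n)^2}\Big(\frac{\log n}{n}\Big)^{2\alpha/(3\alpha+q)} .$$
Below, $c$ and $C$ are positive constants depending at most on $(\alpha,\beta,q,K)$, and $n$ is large.

**Remarks.** (1) Condition [B1] is a uniform version of the quadratic case described by Zhou and Sen in the remark after their condition [B4].

(2) Zhou and Sen also allow other functionals, flatter maxima and unbounded strengths. We do not treat these.

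### 2.1 A lower bound for a constant strength

**Theorem 1.** *Let $0<\alpha\le1$ and $q\ge1$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{P\in\mathcal P_0(\alpha)}P\{|T_n-\theta|\ge c\psi_n\}\ge\tfrac12 ,$$
*where the infimum is over all estimators based on $n$ observations.*

Lower bounds for nonsmooth integral functionals are usually proved with independent perturbations on disjoint cells (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)). That method controls an average over $y$, whereas here $\theta(y)$ must have the same value at every $y$. Overlapping perturbations are used for this reason in the variance problem by Aronow and Lopatto (2026).

Our construction makes the critical load a sum of about $\log n$ layers of random bits, placed on shifted grids. A small ripple on the load curve travels with the critical load. Whether the ripple has a crest or a trough at the maximum is then masked by the parity of one bit from each layer, as in additive secret sharing. A percolation argument shows that the sample does not remove this mask.

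### 2.2 The exact rate

If $x^0$ were known, one would smooth the responses
$$S_i^0=x^0(Y_i)\,I(X_i>x^0(Y_i)),$$
whose regression function is $\theta$. The next result provides observable substitutes.

**Proposition 1.** *Let $\lfloor n/\log n\rfloor\le m\le n/2$ and $n'=n-m$. From $(\alpha,q,K)$ and the last $m$ observations one can compute functions $\hat x$ and $\hat\rho$ on $\mathcal C$ such that the variables*
$$S_i=\hat x(Y_i)\,I(X_i>\hat x(Y_i))+\hat\rho(Y_i),\qquad i\le n',\tag{2.1}$$
*have the following property under every $P\in\mathcal P(\alpha)$. On an extension of the probability space there are random variables $r_i,d_i$ such that, outside an event of probability at most $2m^{-2}$,*
$$S_i=S_i^0+r_i+d_i,\qquad |r_i|\le C\psi_m,\qquad i\le n'.\tag{2.2}$$
*If $\Lambda\subset\mathcal C$ is a Borel set and the $w_i$ are functions of $Y_1,\dots,Y_{n'}$ with $|w_i|\le I(Y_i\in\Lambda)$, then*
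$$E\Big(\sum_iw_id_i\Big)^2\le Cn^{1-c}P(Y\in\Lambda).\tag{2.3}$$
*For $q=1$ the same bound holds for $E\sup_{\mathcal J}(\sum_{i:Y_i\in\mathcal J}d_i)^2$, where $\mathcal J$ ranges over the intervals contained in $\Lambda$.*

The correction $\hat\rho$ estimates the integral of the positive part of $h_x$. It uses trigonometric approximation, an idea of Lepski, Nemirovski and Spokoiny (1999); see also Han, Jiao and Mukherjee (2020). Taylor polynomials are estimated from independent subsamples, as in Koltchinskii and Li (2023). To reach the exact logarithmic factor, we telescope $h_x$ over resolutions, in the manner of Giles (2008), and use a smaller degree at each finer resolution.

**Theorem 2.** *Let $0<\alpha\le1$, $\beta\ge\alpha$, $q\ge1$ and $y_0\in\mathcal C$. Then*
$$\inf_{T_n}\ \sup_{P\in\mathcal P(\alpha,\beta)}\{E(T_n-\theta(y_0))^2\}^{1/2}\ \asymp\ n^{-\beta/(2\beta+q)}+\psi_n .$$
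*For the mean strength $E\theta(Y)$, the corresponding minimax risk over either $\mathcal P(\alpha)$ or $\mathcal P_0(\alpha)$ is of order $n^{-1/2}+\psi_n$.*

Comparing the two terms gives the threshold.

**Corollary 1.** *Under the conditions of Theorem 2, the rate $n^{-\beta/(2\beta+q)}$ is attainable uniformly over $\mathcal P(\alpha,\beta)$ if and only if $\alpha\ge\beta q/(\beta+2q)$. For $q=1$ and $\beta=2$, the rate $n^{-2/5}$ is so attainable if and only if $\alpha\ge1/2$.*

**Remarks.** (1) The threshold is less than one whenever $q=1$ or $\beta\le2$. In these cases the restriction $\alpha\le1$ does not prevent us from locating it. We do not determine the rate for $\alpha>1$.

(2) The estimators use the constants defining the class. Adaptation is not considered.

(3) The load curves in the proof of Theorem 1 have bounded but rapidly oscillating second derivatives. We make no claim for classes with more uniform smoothness in $x$.

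## 3. Limiting Behavior of Nearest Neighbor Estimators

The estimator (1.1) averages load curves and then maximizes. If the curves peak at different loads, the averaging lowers the peak. This bias is present even when $\theta$ is constant.

**Theorem 3.** *Let $0<\alpha\le1$ and let $y_0$ be the center of $\mathcal C$. There are two fixed laws in $\mathcal P_0(\alpha)$, both with $\theta\equiv1/4$, with the following property. For every deterministic sequence $k_n\to\infty$, $k_n\le n$, under at least one of the two laws*
$$n^{2\alpha/(4\alpha+q)}\,[\hat\theta_n(y_0)-\theta(y_0)]$$
*does not tend to zero in probability.*

For $q=1$ and $\alpha<1$ we have $2\alpha/(4\alpha+1)<2/5$. Thus the rate $n^{-2/5}$ for (1.1) cannot be extended to any $\mathcal P(\alpha,2)$ with $\alpha<1$. Averaging the responses (2.1) instead gives a limit process down to the threshold of Corollary 1, including the threshold itself.

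**Theorem 4.** *Let $q=1$, $P\in\mathcal P(1/2)$ and $0<y_0<1$. Suppose that $f$ is $C^1$ and $\theta$ is $C^2$ near $y_0$. Form (2.1) with $\alpha=1/2$ and $m=\lfloor n/\log n\rfloor$. Let $k_n=\lfloor tn^{4/5}\rfloor$, $t>0$, and let $\tilde\theta_n(y)$ be the mean of $S_i$ over the $k_n$ nearest neighbors of $y$ among $Y_1,\dots,Y_{n'}$. Put $y_s=y_0+sk_n/n$. Then, for every $s_0>0$,*
$$\{k_n^{1/2}[\tilde\theta_n(y_s)-\theta(y_s)],\ |s|\le s_0\}$$
*converges weakly, in the uniform metric, to a continuous Gaussian process with mean*
$$t^{5/2}\,\frac{\theta''(y_0)f(y_0)+2\theta'(y_0)f'(y_0)}{24f^3(y_0)}$$
*and covariance*
$$\theta(y_0)\,[x^0(y_0)-\theta(y_0)]\,\big(1-f(y_0)|s-s'|\big)_+ .$$

**Remark.** The triangular covariance is the one found by Zhou and Sen. The mean involves derivatives of $\theta$ in place of those of $G$, which need not exist here. At $\alpha=1/2$, it is the factor $(\log m)^{-2}$ in $\psi_m$ that makes the nuisance bias negligible.

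## 4. Proofs

Auxiliary symbols introduced in Sections 4.2–4.6 are local to their subsection.

### 4.1 Preliminary results

Write $z=x-1/2$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For a $C^1$ function $p$ of $x$ vanishing on $|z|\ge1/4$, put $\mathcal Dp=-(p/x)_x$. Since $|p(x)|\le x\sup|p_x|$, and $x\ge1/4$ on the support,
$$\sup|\mathcal Dp|\le8\sup|p_x| .\tag{4.1}$$

**Lemma 1.** *Let $p(x,y)$ be $C^2$ in $x$ and vanish for $|z|\ge1/4$. Suppose that*
$$|p_{xx}|\le\tfrac12,\qquad|p_x(x,y)-p_x(x,y')|\le\tfrac12\|y-y'\|^\alpha .$$
*Then $f\equiv1$ and $g=1+\mathcal Dp$ define a law in $\mathcal P(\alpha)$. Its load curve is $h=\frac14-z^2+p$, which is strictly concave in $x$.*

*Proof.* We have $|p_x|\le1/8$, so (4.1) gives $0\le g\le2$. Also $\int_0^1g\,dx=1$ and $1-G=1-x+p/x$, which gives the formula for $h$. Applying (4.1) to $p(\cdot,y)-p(\cdot,y')$ gives [A2]. Finally, $-5/2\le h_{xx}\le-3/2$ and $h_x(1/4,y)>0>h_x(3/4,y)$, which gives [B1]. ∎

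Write $\mathsf I$ for mutual information, $\mathsf H$ for entropy, and $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The next lemma combines the erasure comparison of Polyanskiy and Wu (2020, Theorem 3 and Remark 3) with a Hellinger bound of the kind proved by Ordentlich and Polyanskiy (2022). We include a proof for completeness.

**Lemma 2.** *Let $\sigma$ and a finite family $(U_\nu)$ take finitely many values. Given these variables, let the $V_\nu$ be independent, with laws $W_\nu(\cdot|U_\nu)$. Suppose that*
$$2d_H^2\big(W_\nu(\cdot|u),W_\nu(\cdot|u')\big)\le\eta\le1\quad\text{for all }\nu,u,u' .$$
*Let $O$ be an independent random set containing each index independently with probability $\eta$. Then*
$$\mathsf I(\sigma;(V_\nu))\le\mathsf I(\sigma;O,(U_\nu)_{\nu\in O}).$$

*Proof.* Consider first a single index. Let $w_u$ be the density of $W(\cdot|u)$ with respect to $\sum_uW(\cdot|u)$. Let $\pi$ be a strictly positive law for $U$, put $\bar w=\sum\pi_uw_u$, and let $\sum v_u=0$. Define
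$$F=\sum_uv_uw_u/\bar w,\qquad S=\int F^2\bar w,\qquad\mu_u=\int Fw_u .$$
By the Cauchy–Schwarz inequality, $(\mu_u-\mu_{u'})^2\le\eta\int F^2(w_u+w_{u'})$. Averaging over $u$ and $u'$ gives $\operatorname{Var}_\pi\mu\le\eta S$. Therefore
$$S=\sum_uv_u\mu_u\le\Big(\eta S\sum_uv_u^2/\pi_u\Big)^{1/2},\qquad\text{so}\qquad S\le\eta\sum_uv_u^2/\pi_u .$$
The second derivative of $\pi\mapsto\eta\mathsf H(U)-\mathsf I(U;V)$ in the direction $v$ is $S-\eta\sum v_u^2/\pi_u$. This function is therefore concave, and by continuity it is concave on the closed simplex. Jensen's inequality gives
$$\mathsf I(\sigma;V)=\mathsf I(U;V)-\mathsf I(U;V|\sigma)\le\eta[\mathsf H(U)-\mathsf H(U|\sigma)]=\eta\,\mathsf I(\sigma;U).$$

In the general case, let $\tilde V_\nu$ be $U_\nu$ if $\nu\in O$ and a blank otherwise. Replace the $V_\nu$ by the $\tilde V_\nu$ one at a time. If $T$ denotes the other outputs at a given step, the last inequality, applied conditionally on $T$, gives
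$$\mathsf I(\sigma;T,V_\nu)\le\mathsf I(\sigma;T)+\eta\,\mathsf I(\sigma;U_\nu|T)=\mathsf I(\sigma;T,\tilde V_\nu).\qquad∎$$

### 4.2 Proof of Theorem 1

For a small constant $\kappa>0$ to be chosen, set
$$R=\lceil\log n\rceil,\quad M=\lceil R(n/R)^{1/(3\alpha+q)}\rceil,\quad\ell=R/M,\quad\delta=\kappa\ell^\alpha,\quad r=\delta/R .$$
For large $n$,
$$r^2\asymp\psi_n,\qquad M^q\le n,\qquad nM^{-q}\delta r^2\le\kappa^3R^{-q-1}.\tag{4.2}$$

*Step 1: the layers.* Let $\varphi(v)=\max\{0,\min(v,1,R+1-v)\}$. The translates of this trapezoid by multiples of $R$ sum to one. For $j\in\mathbb Z^q$ and $a=0,\dots,R-1$, put
$$\varphi_j(y)=\prod_{s=1}^q\varphi(My_s-j_s),\qquad E_a=\{j:\ j_1\equiv\dots\equiv j_q\equiv a\pmod R,\ \ \varphi_j\not\equiv0\text{ on }\mathcal C\}.$$
The sets $E_a$ are disjoint, and $\sum_{j\in E_a}\varphi_j=1$ on $\mathcal C$. Let $\sigma$ and $b_j$, $j\in\bigcup_aE_a$, be independent and uniform on $\{0,1\}$. Define
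$$t_a(y)=\sum_{j\in E_a}b_j\varphi_j(y)\in[0,1],\qquad t(y)=\sum_at_a(y)\in[0,R].$$

Divide $\mathcal C$ into the $M^q$ cubes $Q=\prod_s[i_s/M,(i_s+1)/M]$. Let $D(Q,a)$ be the set of $j\in E_a$ with $\varphi_j\not\equiv0$ on $Q$. It has at most $2^q$ elements. Exactly one of them, denoted by $j(Q,a)$, satisfies $j_s\le i_s<j_s+R$ for all $s$.

Call the layer $a$ *moving* on $Q$ if $a\equiv i_s\pmod R$ for some $s$. At most $q$ layers are moving on $Q$. Every other layer satisfies $t_a\equiv b_{j(Q,a)}$ on $Q$. Hence, on $Q$,
$$t(y)=\Sigma_Q+\sum_{a\text{ moving}}[t_a(y)-b_{j(Q,a)}],\qquad\Sigma_Q=\sum_{a=0}^{R-1}b_{j(Q,a)} .\tag{4.3}$$
Inside $Q$, the derivative $\partial t_a/\partial y_s$ is bounded by $M$, and it vanishes unless $a\equiv i_s$. Since $\alpha\le1$, it follows that on $\mathcal C$
$$|t(y)-t(y')|\le\min(R,\,qM\|y-y'\|)\le qR\,(\|y-y'\|/\ell)^\alpha .\tag{4.4}$$

*Step 2: the laws.* With $t=t(y)$ and a constant $A\ge2$, define
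$$p(x,y)=\chi\Big(\frac z{A\delta}\Big)\Big\{2rzt-r^2t^2+(-1)^\sigma\frac{r^2}{40}\cos\pi\Big(\frac zr-t\Big)\Big\}.$$
On $|z|\le2A\delta$, the expression in braces is $O(A\delta^2)$ and its first $z$-derivative is $O(\delta)$, with absolute constants. Its second $z$-derivative is bounded by $\pi^2/40<1/4$. We may therefore fix $A$ so that $|p_{xx}|\le1/2$.

The derivative of $p_x$ with respect to $t$ is $O(r)$. By (4.4),
$$|p_x(x,y)-p_x(x,y')|\le C\kappa\|y-y'\|^\alpha ,$$
with $C$ independent of $\kappa$. Thus Lemma 1 applies for small $\kappa$ and large $n$. On $|z|\le2\delta$ the load curve is
$$h=\frac14-(z-rt)^2+(-1)^\sigma\frac{r^2}{40}\cos\frac{\pi(z-rt)}r .$$
It is stationary at $z=rt\in[0,\delta]$. By concavity,
$$\theta(y)=\frac14+(-1)^\sigma\frac{r^2}{40}\qquad\text{for every }y.\tag{4.5}$$
So every value of $(\sigma,b)$ gives a law in $\mathcal P_0(\alpha)$.

*Step 3: splitting the data.* Suppose that we observe a Poisson process of intensity $2ng(x|y)$ on $[0,1]\times\mathcal C$. Write $p=\sum_{a,a'}p_{aa'}+p_*$, where $p_*$ is the cosine term and
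$$p_{aa'}=\chi\Big(\frac z{A\delta}\Big)\Big(\frac{2rzt_a}R-r^2t_at_{a'}\Big).$$
Then
$$2ng=\sum_{a,a'}\frac n{R^2}(1+2R^2\mathcal Dp_{aa'})+n(1+2\mathcal Dp_*).\tag{4.6}$$
By (4.1), $|R^2\mathcal Dp_{aa'}|\le C\delta$ and $|\mathcal Dp_*|\le Cr$. Both functions vanish for $|z|>2A\delta$. In particular, every summand in (4.6) is positive for large $n$.

Restrict each summand to $y\in Q$. Given $(\sigma,b)$, the data are then a superposition of independent Poisson processes $V_\nu$, indexed by $\nu=(Q,a,a')$ and $\nu=(Q,*)$. The law of $V_\nu$ depends only on the following input $U_\nu$.

- For $\nu=(Q,a,a')$, let $D(\nu)=D(Q,a)\cup D(Q,a')$. The input consists of the bits $b_j$, $j\in D(\nu)$.
- For $\nu=(Q,*)$, let $D(\nu)$ be the union of $D(Q,a)$ over the moving layers. By (4.3), we can take the input to be the bits $b_j$, $j\in D(\nu)$, together with $\sigma+\Sigma_Q$ modulo 2.

Each $D(\nu)$ has at most $d=(q+2)2^q$ elements. Each $j$ belongs to $D(\nu)$ for at most
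$$2R(R+1)^q\le(2R)^{q+1}\tag{4.7}$$
indices $\nu$.

Two Poisson processes with intensities $\mu,\mu'$ satisfy
$$d_H^2=2-2\exp\Big\{-\tfrac12\int(\sqrt\mu-\sqrt{\mu'})^2\Big\}\le\int(\sqrt\mu-\sqrt{\mu'})^2 .$$
For two inputs at the same index, this is at most $CnR^{-2}\delta^3M^{-q}$ in the first case and $Cnr^2\delta M^{-q}$ in the second. By (4.2), both are at most $C\kappa^3R^{-q-1}$, with $C$ independent of $\kappa$. We now fix $\kappa$ so small that Lemma 2 applies with
$$\eta=\lambda(2R)^{-q-1},\qquad\lambda=e^{-2d}.$$

*Step 4: percolation.* Call the indices in $O$ *open*, and put $D(O)=\bigcup_{\nu\in O}D(\nu)$. Given $O$, the open inputs are linear forms over $\mathbb F_2$ in the uniform vector $(\sigma,b)$. They are jointly independent of $\sigma$ unless $\sigma$ lies in their linear span.

**Lemma 3.** *For large $n$, the probability that $\sigma$ lies in this span is at most $1/n$.*

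*Proof.* For a set $S$ of cubes, let $B(S)$ be the set of indices $j$ that occur an odd number of times among the $j(Q,a)$, $Q\in S$, $0\le a<R$. If $\sigma$ lies in the span, comparison of coefficients gives a set $S$ such that
$$|S|\text{ is odd},\qquad(Q,*)\text{ is open for all }Q\in S,\qquad B(S)\subset D(O).\tag{4.8}$$

Call $Q$ and $Q'$ adjacent if $j(Q,a)=j(Q',a)$ for some $a$. All cubes in which a given $j$ occurs are mutually adjacent. Hence $B(S')\subset B(S)$ for every connected component $S'$ of $S$. Some component has odd size, so we may take $S$ to be connected.

The graph has degree at most $(2R)^q$. A connected set of size $k$ is the image of one of at most $4^k$ rooted plane trees, so there are at most $M^q[4(2R)^q]^k$ such sets.

Fix one of them, with $k$ odd. In each layer the numbers of occurrences add up to $k$. Thus $B(S)$ meets every $E_a$, and $|B(S)|\ge R$. The set
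$$B'=B(S)\setminus\bigcup_{Q\in S}D(Q,*)$$
has at least $R-dk$ elements. The event $B'\subset D(O)$ does not involve the indices $(Q,*)$, $Q\in S$.

On this event we can choose $J=\lceil|B'|/d\rceil$ distinct open indices in succession, each covering the first element of $B'$ not yet covered. By (4.7) there are at most $(2R)^{(q+1)J}$ possible sequences, and each is open with probability $\eta^J$. Therefore
$$P\{B'\subset D(O)\}\le\lambda^J\le\lambda^{R/d-k}.$$
So (4.8) has probability at most $\eta^k\lambda^{R/d-k}$. Summing over $S$ gives, for $R\ge4$,
$$M^q\lambda^{R/d}\sum_{k\ge1}\Big(\frac{4(2R)^q\eta}\lambda\Big)^k=M^qe^{-2R}\sum_{k\ge1}\Big(\frac2R\Big)^k\le\frac1n .\qquad∎$$

By Lemmas 2 and 3, the mutual information between $\sigma$ and the Poisson data is at most $n^{-1}\log2$. By Fano's inequality, every test of $\sigma$ errs with probability at least $1/2-o(1)$.

With probability tending to one, the process has at least $n$ points. Choosing $n$ of them at random then produces an independent sample from the underlying law. Apply $T_n$ to this sample and guess $\sigma$ from the sign of $T_n-1/4$. By (4.5), the guess is correct whenever $|T_n-\theta|<r^2/40$. The theorem follows from (4.2). ∎

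### 4.3 Proof of Proposition 1

Put
$$R=\lceil\log m\rceil,\qquad\ell=1/\lfloor(m/R)^{1/(3\alpha+q)}\rfloor,\qquad\epsilon=\ell^\alpha,\qquad N=\lfloor R\epsilon^{-3}/(4K)\rfloor .$$
Then
$$R\epsilon^{-3}\le m\ell^q\le CR\epsilon^{-3},\qquad\epsilon^2/R^2\asymp\psi_m,\qquad\log(1/\epsilon)\asymp R.\tag{4.9}$$

Partition $\mathcal C$ into cubic *cells* of side $\ell$. Among the $m$ auxiliary observations, we use the first $2N$ that fall in each cell. The first $N$ are the pilot observations, and the next $N$ are the correction observations. If some cell has too few, we set $\hat x=\hat\rho=0$. Each cell has expected count at least $4N$, so by Chernoff's bound this happens with probability at most $\ell^{-q}e^{-N/2}\le m^{-2}$.

For the analysis, extend the auxiliary sample to an infinite sequence independent of the first $n'$ observations, and always take the first $2N$ terms in each cell. This changes the procedure only on the event just described. The samples in different cells are now independent, and each consists of independent draws from the law of $(X,Y)$ conditioned on that cell.

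Let $u=h_x=1-G-xg$. By [A2],
$$|u(x,y)-u(x,y')|\le2K\|y-y'\|^\alpha .\tag{4.10}$$
For $s>0$ define
$$\zeta(x,s)=s^{-1}\{(x+s)I(X>x+s)-xI(X>x)\}.$$
For $0\le x<x+s\le1$,
$$|\zeta|\le\frac1s,\qquad E(\zeta^2|Y)\le\frac{2K}s,\qquad E(\zeta|Y=y)=\frac1s\int_x^{x+s}u(v,y)\,dv .\tag{4.11}$$

In each cell, let $\hat h$ be the empirical load curve of the pilot observations. For $y$ in that cell, let $\tilde x(y)$ be the smallest maximizer of $\hat h$ on the grid $\epsilon\mathbb Z\cap[0,1]$.

**Lemma 4.** *There is a constant $A=A(\alpha,q,K)$ such that the event*
$$\Omega=\{|\tilde x(y)-x^0(y)|\le A\epsilon\text{ for all }y\in\mathcal C\}$$
*has probability at least $1-m^{-2}$.*

*Proof.* Fix a cell and consecutive grid points $x,x+\epsilon$. By (4.11) and Bernstein's inequality, the pilot mean of $\zeta(x,\epsilon)$ differs from its expectation by more than $A_1\epsilon$ with probability at most
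$$2\exp\{-NA_1^2\epsilon^2/(4K\epsilon^{-1}+2A_1)\}.$$
This is at most $m^{-3}$ for a sufficiently large constant $A_1$. There are at most $\ell^{-q}\epsilon^{-1}\le m$ choices of the cell and of $x$.

Suppose that none of these deviations occurs. Adding increments and using (4.10), we obtain, for all grid points $x,x'$ and all $y$ in the cell,
$$|\hat h(x)-\hat h(x')-h(x,y)+h(x',y)|\le C\epsilon|x-x'| .$$
Take $x=\tilde x(y)$, and take $x'$ within $\epsilon$ of $x^0(y)$. Since $\hat h(x)\ge\hat h(x')$, condition [B1] gives
$$K^{-1}(\tilde x-x^0)^2\le\theta(y)-h(\tilde x,y)\le K\epsilon^2+C\epsilon(|\tilde x-x^0|+\epsilon).$$
This implies the assertion. ∎

Define $\hat x(y)=\tilde x(y)-A\epsilon$ and $\rho(y)=\theta(y)-h(\hat x(y),y)$. Write $E^*$ for expectation given all pilot observations.

**Lemma 5.** *There is a statistic $\hat\rho(y)$, depending only on the auxiliary observations in the cell of $y$, such that on $\Omega$, for every $y$,*
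$$|E^*\hat\rho(y)-\rho(y)|\le C\epsilon^2/R^2,\qquad E^*\hat\rho(y)^2\le C\epsilon^{7/2}.$$

*Proof.* Work on $\Omega$, and let $\|\cdot\|_2$ be the $L^2$ norm under $E^*$. Fix $y$ and put
$$\mathcal I=[\hat x(y),\hat x(y)+2A\epsilon],\qquad B=2AK\epsilon,\qquad v(x)=u(x,y)/B .$$
The interval $\mathcal I$ contains $x^0(y)$. By [B1], on $\mathcal I$ we have $|v|\le1$ and $v'\le-1/(KB)$, and
$$\rho(y)=B\int_{\mathcal I}v(x)_+\,dx .\tag{4.12}$$

*Step 1: trigonometric approximation.* Let $\tau$ be the $2\pi$-periodic function equal to $(\pi/2-|w-\pi/2|)_+$ for $|w|\le\pi$. It agrees with $w_+$ on $[-1,1]$, is 1-Lipschitz, and has absolutely summable Fourier coefficients. Its second difference with step $s$ has $L^1$ norm at most $4s^2$ over a period.

Let $J=\lfloor\kappa R\rfloor$, where $\kappa$ is a small constant chosen below. The Jackson kernel is an even nonnegative trigonometric polynomial of degree at most $J$, with integral one and second moment $O(J^{-2})$ on $[-\pi,\pi]$ (DeVore and Lorentz (1993), Chapter 7). Its convolution with $\tau$ is a real function $\tau_J(w)=\sum_{|j|\le J}c_je^{\mathrm ijw}$ satisfying
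$$\sum_j|c_j|\le C,\qquad|\tau_J'|\le1,\qquad\int_{-\pi}^\pi|\tau_J-\tau|\le CJ^{-2}.\tag{4.13}$$
Changing variables from $x$ to $v(x)$ and using (4.12), we get
$$\Big|B\int_{\mathcal I}\tau_J(v(x))\,dx-\rho(y)\Big|\le CB^2J^{-2}.\tag{4.14}$$

*Step 2: resolutions.* Fix $x\in\mathcal I$ and put $L=\lceil2\log_2R\rceil$. Divide the correction observations of the cell into $R$ groups of size $\lfloor N/R\rfloor\asymp\epsilon^{-3}$. For one group and $0\le l\le L$, let $\hat u_l$ be the average of $\zeta(x,2^{-l}\epsilon)$ over its observations with $\|Y-y\|\le2^{-l/\alpha}\ell$. An empty average is zero.

The number $N_l$ of terms is binomial, with $EN_l\ge c\epsilon^{-3}2^{-lq/\alpha}$ by [A1]. Since $2^L\le2R^2$, we have $P(N_l=0)\le R^{-2}$ for large $m$. Also $E(N_l^{-1};N_l>0)\le2/EN_l$. By (4.10), (4.11) and [B1], it follows that
$$|E^*\hat u_l-u(x,y)|\le C2^{-l}\epsilon,\qquad\|\hat u_l\|_2\le C2^{\gamma l}\epsilon,\qquad\gamma=\tfrac12(1+q/\alpha).$$
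Put $Z_0=\hat u_0/B$, $Z_l=(\hat u_l-\hat u_{l-1})/B$ for $l\ge1$, and $\mu_l=E^*Z_l$. For a constant $C_1=C_1(\alpha,q,K)$,
$$|\mu_l|\le C_12^{-l},\qquad\|Z_l\|_2\le C_12^{\gamma l},\qquad\Big|\sum_{l=0}^L\mu_l-v(x)\Big|\le C_1R^{-2}.\tag{4.15}$$

*Step 3: estimating the exponentials.* Set $D_l=\lceil e^2C_1J2^{-l}\rceil+2L$. Since $L=O(\log R)$, we have $\sum_lD_l\le R$ for small $\kappa$ and large $m$. Allot $D_l$ groups to level $l$, using different groups for different levels. They yield copies $Z_l^{(1)},\dots,Z_l^{(D_l)}$ of $Z_l$, and all these variables are independent. For $|j|\le J$ define
$$T_{lj}=\sum_{k=0}^{D_l}\frac{(\mathrm ij)^k}{k!}\,Z_l^{(1)}\cdots Z_l^{(k)},\qquad T_j(x)=\prod_{l=0}^LT_{lj}.$$

The expectation $E^*T_{lj}$ is the Taylor polynomial of degree $D_l$ of $e^{\mathrm ij\mu_l}$. Since $|j\mu_l|\le e^{-2}D_l$, its error is at most
$$\frac{|j\mu_l|^{D_l+1}}{(D_l+1)!}\le e^{-D_l}\le e^{-2L}.$$
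By independence across levels,
$$\big|E^*T_j(x)-e^{\mathrm ij\sum_l\mu_l}\big|\le(1+e^{-2L})^{L+1}-1\le CR^{-2}.\tag{4.16}$$

For the second moment, (4.15) gives
$$\|T_{lj}\|_2\le\sum_{k=0}^{D_l}\frac{(C_1J2^{\gamma l})^k}{k!}\le2^{(\gamma+1)lD_l}\exp(C_1J2^{-l}).$$
Now $\sum_llD_l\le C(J+L^3)$, so $\|T_j(x)\|_2\le\exp\{C_2(J+L^3)\}$, where $C_2$ does not depend on $\kappa$. By (4.9) we can fix $\kappa$ so small that, for large $m$,
$$\|T_j(x)\|_2\le\epsilon^{-1/4}.\tag{4.17}$$

*Step 4: the statistic.* Define
$$\hat\rho(y)=B\int_{\mathcal I}\operatorname{Re}\sum_{|j|\le J}c_jT_j(x)\,dx .$$
This formula uses only the data and $(\alpha,q,K)$, and it makes sense outside $\Omega$ as well. By (4.13), (4.15) and (4.16), the expectation of the integrand is $\tau_J(v(x))+O(R^{-2})$. The bias bound follows from (4.14). Minkowski's inequality and (4.17) give $\|\hat\rho(y)\|_2\le C\epsilon^{7/4}$. ∎

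We now finish the proof of the proposition. Outside $\Omega$ put $r_i=d_i=0$. On $\Omega$ write $\bar\rho(y)=E^*\hat\rho(y)$, and put $r_i=\bar\rho(Y_i)-\rho(Y_i)$ and $d_i=d_i'+d_i''$, where
$$d_i'=\hat x(Y_i)I(X_i>\hat x(Y_i))-S_i^0+\rho(Y_i),\qquad d_i''=\hat\rho(Y_i)-\bar\rho(Y_i).$$
Then (2.2) follows from Lemmas 4 and 5.

Condition on the pilot observations and on $Y_1,\dots,Y_{n'}$. The $d_i'$ are independent and centered, and by (4.11) their variances are at most $C\epsilon$. They contribute at most $C\epsilon nP(Y\in\Lambda)$ to (2.3).

The $d_i''$ are centered, and the families belonging to different cells are independent. For a cell $\Gamma$, let $n_\Gamma$ be the number of $Y_i$, $i\le n'$, in $\Gamma\cap\Lambda$. Let $\Delta_\Gamma$ be the sum of the corresponding $|d_i''|$. By Lemma 5, its conditional second moment is at most $C\epsilon^{7/2}n_\Gamma^2$. Thus
$$E\Big(\sum_iw_id_i''\Big)^2\le\sum_\Gamma E\Delta_\Gamma^2\le C\epsilon^{7/2}(1+n\ell^q)\,nP(Y\in\Lambda)\le C\epsilon^{1/2}R\,\frac nm\,nP(Y\in\Lambda).$$
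Since $\epsilon$ is at most a negative power of $n$ and $Rn/m=O(\log^2n)$, this proves (2.3).

For $q=1$, order the covariates in $\Lambda$. A sum over an interval is a difference of two initial sums. Doob's $L^2$ inequality bounds the initial sums of the $d_i'$. An initial sum of the $d_i''$ consists of a sum over whole cells, to which Doob's inequality again applies, and a remainder whose square is at most $\sum_\Gamma\Delta_\Gamma^2$. This proves the last assertion. ∎

### 4.4 Proof of Theorem 2

Put $b=n^{-1/(2\beta+q)}$.

*Lower bounds.* Theorem 1 gives the term $\psi_n$ in all the assertions. For the other term, let $\omega$ be a smooth function supported in the unit ball, with $\omega(0)=1$. Apply Lemma 1 to $p=0$ and to
$$p=\kappa b^\beta\,\omega((y-y_0)/b)\,\chi(8z).$$
Since $\beta\ge\alpha$, the conditions of the lemma hold for a small constant $\kappa$. Both curves peak at $z=0$. Their strengths are $1/4$ and $1/4+\kappa b^\beta\omega((y-y_0)/b)$, and both satisfy [B2] for small $\kappa$.

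The $\chi^2$ divergence of the second law from the first is at most $Cb^{2\beta+q}=C/n$. Hence the divergence between the product laws is bounded. The two-point bound (Tsybakov (2009), Theorem 2.2) gives a risk of at least $cb^\beta$. For $E\theta(Y)$, the same argument with $p=\kappa n^{-1/2}\chi(8z)$ gives $cn^{-1/2}$ within $\mathcal P_0(\alpha)$.

*Upper bounds.* Use Proposition 1 with $m=\lfloor n/2\rfloor$. Let $\Lambda=\{y\in\mathcal C:\|y-y_0\|\le b\}$. Let $U$ be the vector of monomials of degree less than $\beta$, and put
$$U_i=U((Y_i-y_0)/b)\,I(Y_i\in\Lambda),\qquad\Xi=(n'b^q)^{-1}\sum_{i\le n'}U_iU_i^T .$$
The set $\Lambda$ contains a cube of side $b$ with a vertex at $y_0$. By [A1], the least eigenvalue of $E\Xi$ is therefore at least some constant $2c_0>0$. By Bernstein's inequality, outside an event of probability $Ce^{-cnb^q}$, the least eigenvalue of $\Xi$ is at least $c_0$ and at most $Cnb^q$ of $Y_1,\dots,Y_{n'}$ lie in $\Lambda$.

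When these two conditions hold, take the local polynomial weights
$$w_i=(n'b^q)^{-1}U(0)^T\Xi^{-1}U_i .$$
Otherwise put $w_i=0$. In the first case the weights reproduce polynomials of degree less than $\beta$ at $y_0$, and
$$|w_i|\le C(nb^q)^{-1}I(Y_i\in\Lambda),\qquad\sum_i|w_i|\le C .$$

Let $T_n$ be $\sum w_iS_i$, truncated to $[0,1]$. The exceptional events contribute $O(n^{-2})$ to the mean square error. Outside them,
$$|T_n-\theta(y_0)|\le\Big|\sum w_i\theta(Y_i)-\theta(y_0)\Big|+\Big|\sum w_ir_i\Big|+\Big|\sum w_i[S_i^0-\theta(Y_i)]\Big|+\Big|\sum w_id_i\Big| .$$
The first term is $O(b^\beta)$ by [B2], and the second is $O(\psi_n)$ by (2.2). The last two have second moments $O((nb^q)^{-1})=O(b^{2\beta})$, by conditional independence and (2.3) respectively. This proves the pointwise bound.

For $E\theta(Y)$, take $w_i=1/n'$ and $\Lambda=\mathcal C$. The $S_i^0$ are independent, bounded, and have mean $E\theta(Y)$. So (2.2) and (2.3) give the bound $C(n^{-1/2}+\psi_n)$ without [B2]. ∎

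### 4.5 Proof of Theorem 3

Let $P_1$ be the uniform law. Let $P_2$ be given by Lemma 1 with
$$p=\chi(8z)\,[2zt(y)-t(y)^2],\qquad t(y)=\kappa\|y-y_0\|^\alpha ,$$
where $\kappa<1/8$ is small. On $|z|\le1/8$ its load curve is $1/4-(z-t(y))^2$. Thus both laws lie in $\mathcal P_0(\alpha)$ and have $\theta\equiv1/4$. Write $k=k_n$.

Suppose first that $k/n^{4\alpha/(4\alpha+q)}$ is bounded along a subsequence. We always have $\hat\theta_n(y_0)\ge\frac12[1-G_{nk}(\frac12|y_0)]$. Under $P_1$, the binomial central limit theorem therefore gives
$$\liminf_nP_1\{\hat\theta_n(y_0)-\tfrac14\ge k^{-1/2}\}>0 .$$
This proves the assertion in the first case.

Otherwise $k/n^{4\alpha/(4\alpha+q)}\to\infty$. Then both $k^{-1/2}$ and $n^{-2\alpha/(4\alpha+q)}$ are $o((k/n)^{2\alpha/q})$. Work under $P_2$ and condition on the covariates. Let $\bar G$ be the average of $G(\cdot|Y_i)$ over the $k$ neighbors. The corresponding $X_i$ are independent. Symmetrization, followed by Doob's inequality for a simple random walk, gives
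$$E\sup_x|G_{nk}(x|y_0)-\bar G(x)|\le4k^{-1/2}.$$

Let $\bar t$ and $v_k$ be the empirical mean and variance of $t(Y_i)$ over the neighbors. The curve $x[1-\bar G(x)]$ is concave on $[0,1]$ and equals $1/4-(z-\bar t)^2-v_k$ on $|z|\le1/8$. Hence
$$\hat\theta_n(y_0)=\tfrac14-v_k+O_p(k^{-1/2}).$$

The variables $(2\|Y_i-y_0\|)^q$ are uniform on $[0,1]$. Their order statistics of ranks $\lfloor k/3\rfloor$ and $\lceil2k/3\rceil$ are $(1+o_p(1))k/(3n)$ and $(1+o_p(1))2k/(3n)$. So, with probability tending to one, the values of $t$ on the nearest third and on the farthest third of the neighbors are at least $c(k/n)^{\alpha/q}$ apart. On this event $v_k\ge c(k/n)^{2\alpha/q}$, which proves the assertion in the second case. ∎

### 4.6 Proof of Theorem 4

Write $k=k_n$, $f_0=f(y_0)$ and $H=s_0+1/f_0$. Let $\Lambda=[y_0-Hk/n,\,y_0+Hk/n]$. The number of covariates in $\Lambda$ is binomial with mean of order $k$. Conditioning on this number and using the Dvoretzky–Kiefer–Wolfowitz inequality, we obtain, uniformly over intervals $\mathcal J\subset\Lambda$,
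$$\#\{i\le n':Y_i\in\mathcal J\}=n'\int_{\mathcal J}f+O_p(k^{1/2}).\tag{4.18}$$
The neighbors of $y_s$ are the covariates in an interval $\mathcal J_s=[y_s-\varrho_s,\,y_s+\varrho_s]$. Since $n'/n\to1$, (4.18) gives
$$\varrho_s=(1+o_p(1))\,k/(2nf_0)$$
uniformly in $s$. In particular, all the $\mathcal J_s$ lie in $\Lambda$ with probability tending to one.

Here $\psi_m\asymp n^{-2/5}(\log n)^{-6/5}=o(k^{-1/2})$. Put $\xi_i=S_i^0-\theta(Y_i)$. Proposition 1 gives, uniformly in $s$,
$$k^{1/2}[\tilde\theta_n(y_s)-\theta(y_s)]=k^{-1/2}\sum_{Y_i\in\mathcal J_s}[\theta(Y_i)-\theta(y_s)]+k^{-1/2}\sum_{Y_i\in\mathcal J_s}\xi_i+o_p(1).\tag{4.19}$$

The function $[\theta(y)-\theta(y_s)]I(y\in\mathcal J_s)$ has total variation $O(k/n)$ when $\mathcal J_s\subset\Lambda$. By (4.18) and integration by parts, the first term in (4.19) equals
$$n'k^{-1/2}\int_{\mathcal J_s}[\theta(y)-\theta(y_s)]f(y)\,dy+O_p(k/n).$$
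By Taylor's formula, the integral is $\frac13\varrho_s^3[(\theta''f+2\theta'f')(y_0)+o_p(1)]$. The first term therefore converges in probability, uniformly in $s$, to the stated mean.

Given the covariates, the $\xi_i$ are independent, centered and bounded, with variances $\theta(Y_i)[x^0(Y_i)-\theta(Y_i)]$. By [A2] and [B1], $x^0$ is continuous. Hence on $\Lambda$ these variances converge uniformly to $v_0=\theta(y_0)[x^0(y_0)-\theta(y_0)]$.

Arrange the covariates in $\Lambda$ in increasing order. By the invariance principle for triangular arrays, the partial sums of the $\xi_i$, with time divided by $k$ and values by $k^{1/2}$, converge to $v_0^{1/2}W$, where $W$ is a standard Brownian motion. By (4.18), the first and last ranks in $\mathcal J_s$ are $k[f_0(H+s)\mp\frac12+o_p(1)]$, uniformly in $s$. Thus the second term in (4.19) converges weakly to
$$v_0^{1/2}\big\{W\big(f_0(H+s)+\tfrac12\big)-W\big(f_0(H+s)-\tfrac12\big)\big\},$$
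which has the stated covariance. ∎
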